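# All-but-Polynomial: The Complexity of Measuring Isotropy of Word Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The isotropy of $n$ word vectors is commonly scored by the ratio of the minimum to the maximum of their partition function on the unit sphere. In practice this ratio is replaced by an estimate from a few probe directions. We ask how hard it is to compute the ratio itself. We give an algorithm with additive error $o(1)$ and running time $\mathrm{poly}(d)\exp((\log n)^{3/2+\delta})$, for every $\delta>0$, every dimension $d$ and arbitrary vectors. The exponent $3/2$ is optimal under the standard hardness conjecture for tensor PCA. Under the exponential time hypothesis alone, the exponent is at least $4/3$. Both lower bounds hold for centered vectors with an asymptotically flat spectrum.

## 1 Introduction

Mu and Viswanath (2018) improve word representations by removing their mean and their top principal components, and they explain the gain as an increase in isotropy. For vectors $v_w\in\mathbb R^d$ indexed by $n$ words, they take the partition function of Arora et al. (2016) and define

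$$Z(c)=\sum_w e^{c\cdot v_w},\qquad I=\frac{Z_{\min}}{Z_{\max}}=\frac{\min_{|c|=1}Z(c)}{\max_{|c|=1}Z(c)}.$$

Having no way to search the sphere, they evaluate $Z$ at principal axes and at random directions. The first of these estimates is still in use (e.g., Chen et al., 2026). We ask whether $I$ itself can be computed. Our answer starts from the following observation.

**Observation.** The definition of $I$ gives an algorithm two kinds of help.

- Unless $d\le 1+\log n$, a single word much longer than $\log n$ forces $I\approx0$. So the norms may be assumed to be at most $R=O(\log n)$.
- Every word is also a probe direction. Testing the bound $Z\le Z_{\max}$ on the words themselves controls the *Frobenius* norms of the derivatives of $Z$.

**Implication.** After suitable smoothing, the third derivative has Frobenius norm about $R^{3/2}$. A noisy copy of the optimizer that carries this many bits turns the optimality condition into a linear system. Such a copy can be guessed.

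**Results.** Write the cost of approximating $I$ as $\exp((\log n)^\gamma)$.

- *Upper bound:* every $\gamma>3/2$ is achievable (Theorem 2.1).
- *Matching lower bound:* no $\gamma<3/2$ is achievable if tensor PCA is as hard as conjectured (Theorem 3.1a).
- *Worst-case lower bound:* no $\gamma<4/3$ is achievable under the randomized exponential time hypothesis (Theorem 3.1b).

**Related Work.** Rudman et al. (2022) show experimentally that the principal-axis estimate depends on the basis, and they treat the true optimization as infeasible. We know of no earlier approximation guarantee or hardness result for $I$.

The closest algorithm we know is that of Lee et al. (2019), which finds the mode of a Gaussian kernel density estimate in time $(\log n)^{O(\log^3n)}$. Once $R=O(\log n)$, Maurey's sampling argument (Pisier, 1981) approximates $Z_{\max}$ with exponent $3$. Subexponential algorithms on the sphere are known for best separable state (Barak et al., 2017; Jeronimo et al., 2026; Anderson et al., 2026), where the objective is a quartic polynomial.

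Our algorithm borrows the logarithmic barrier from interior point methods, and its update resembles matrix multiplicative weights (Arora and Kale, 2007). Revealing a point through Gaussian noise is the idea behind stochastic localization (Eldan, 2013). Our reductions enlarge a hard instance subexponentially, as in Harrow and Montanaro (2013) and Aaronson et al. (2014), where the resulting exponent is $2$.

## 2 Measuring Isotropy

We count arithmetic operations on real numbers, allowing exponentials, Gaussian samples and eigendecompositions. A scalar used as a matrix means that multiple of the identity.

**Theorem 2.1.** *Fix $\delta>0$. There is a randomized algorithm that, given any $n$ vectors in $\mathbb R^d$, runs in time $\mathrm{poly}(d)\exp((\log n)^{3/2+\delta})$ and returns $I\pm o(1)$ with probability $1-o(1)$. The $o(1)$ terms tend to zero with $n$, uniformly over the inputs.*

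The proof is in Appendix A. It reduces both extremes of $Z$ to a single problem. Given $|v_w|\le R$ and $d=\tilde O(\alpha R^2)$, maximize $\pm Z$ on the slightly smaller sphere of radius $\varrho=\sqrt{1-2\alpha}$. Here $\tilde O$ hides powers of $\log R$. We take $\delta<1/10$ and set

$$\ell=\lceil R^{3/2+\delta}\rceil,\qquad \eta=\log^{-2}R,\qquad \theta=\eta/32,\qquad \varepsilon=R^{-\delta/4}.$$

### 2.1 Algorithm

Let $f=Z/U$, where $Z_{\max}\le U\le2Z_{\max}$. We replace probe directions by Gaussian distributions, whose value is

$$F(m,\Gamma)=\mathbb E_{x\sim\mathcal N(m,\Gamma)}f(x)=U^{-1}\sum_w\exp\big(m\cdot v_w+\tfrac12v_w^\top\Gamma v_w\big).$$

The algorithm maintains a center $m_0$ and a matrix $0\prec S\preceq1$. Its hidden *target* is a maximizer over $|m|<\varrho$ of

$$J(m)=\pm F(m,aS)+\eta\log a-\frac\eta2|z|^2,\qquad a=\frac{\varrho^2-|m|^2}{\operatorname{tr}S},\quad z=S^{-1/2}(m-m_0).\tag{1}$$

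**Algorithm 1:** One run of the search.

> **Input:** word vectors, a radius $\varrho$ and a sign.
>
> 1. Set $m_0\leftarrow0$ and $S\leftarrow1$.
> 2. While $\operatorname{tr}S>R^{-4}$:
>    - Guess two noisy copies of $z$ and two scalars. Form a linear system $\hat Az\approx\hat b$.
>    - Let $P$ project onto the span of the top $\ell$ eigenvectors of $S$ and the eigenvectors of $\hat A$ with large eigenvalues.
>    - Find $\hat z\approx Pz$ from the system, guessing the at most $\ell$ remaining coordinates.
>    - Set $m_0\leftarrow m_0+S^{1/2}\hat z$ and $S\leftarrow S^{1/2}(1-\theta P)S^{1/2}$.
> 3. Guess $a$ and draw $x\sim\mathcal N(m_0,aS)$.
>
> **Output:** $\varrho x/|x|$.

**Significance of the Covariance.** The covariance $aS$ holds part of the squared length of the probe in reserve. Exchanging this reserve for a shift along a word vector gives another valid probe, and this is how the Frobenius bounds arise. The covariance also covers the directions in which the linear system is degenerate. The algorithm samples these directions at the end and never needs to learn them.

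**Discussion.** A run is correct with probability $\exp(-\tilde O(\ell))$. Its output can be evaluated, so we repeat and keep the best point. The algorithm determines the exponent and is not meant for practical use.

## 3 Hardness

We use two hypotheses.

**Tensor PCA.** Let $\Xi$ be a $k\times k\times k$ array of independent standard Gaussians, and let $x$ be uniform in $\{\pm k^{-1/2}\}^k$. The hypothesis is that, for every $\delta>0$, no algorithm running in time $\exp(k^{1-\delta})$ distinguishes $\Xi$ from $\Xi+\sqrt k\log k\cdot x^{\otimes3}$ with error $o(1)$. The model is due to Richard and Montanari (2014). The hypothesis is the prediction of the low-degree lower bound of Kunisky et al. (2019, Section 3.1).

**Satisfiability.** The randomized exponential time hypothesis (ETH) says that 3SAT with $N$ clauses has no randomized $2^{o(N)}$-time algorithm (Impagliazzo et al., 2001).

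**Theorem 3.1.** *Consider vocabularies with $d\le\log^2n$ whose mean is zero and whose singular values agree up to a factor $1+o(1)$. Fix $\delta>0$. No randomized algorithm distinguishes $I\ge0.99$ from $I\le0.01$ on them*

*(a) in time $\exp((\log n)^{3/2-\delta})$, under the tensor PCA hypothesis;*

*(b) in time $\exp((\log n)^{4/3-\delta})$, under ETH.*

The proof is in Appendix B. Zero mean and a flat spectrum are the two conditions that Mu and Viswanath derive from their Taylor approximations to $I$. The difficulty therefore persists on vocabularies that already have the form their postprocessing aims for.

**Discussion.** A set of probes can only overestimate $I$. Under ETH, every polynomial-time rule for choosing probes thus reports at least $0.99$, with probability at least $1/3$, on some vocabulary whose true score is at most $0.01$. This covers principal axes, random directions and local search.

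## 4 Conclusion

Approximating the isotropy measure takes time $n^{(\log n)^{1/2+o(1)}}$. The upper bound is unconditional, and the matching lower bound rests on the tensor PCA hypothesis. We have not closed the gap between the exponents $4/3$ and $3/2$ under ETH alone.

## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. 2014. AM with multiple Merlins. *CCC*.
- P. Anderson, S. Hopkins, A. Rajaraman. 2026. A simple algorithm for best separable state. arXiv:2608.10147.
- S. Arora, S. Kale. 2007. A combinatorial, primal-dual approach to semidefinite programs. *STOC*.
- S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. 2016. A latent variable model approach to PMI-based word embeddings. *TACL*.
- Z. Chen et al. 2026. SemPA: Improving sentence embeddings of large language models through semantic preference alignment. arXiv:2601.05075.
- I. Dinur. 2007. The PCP theorem by gap amplification. *JACM*.
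- R. Eldan. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- A. Harrow, A. Montanaro. 2013. Testing product states, quantum Merlin-Arthur games and tensor optimization. *JACM*.
- R. Impagliazzo, R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *JCSS*.
- F. G. Jeronimo, P. Wu, H. Xu. 2026. An argmax principle for sum-of-squares relaxations on the sphere. arXiv:2608.02594.
- D. Kunisky, A. Wein, A. Bandeira. 2019. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- R. Latała. 2006. Estimates of moments and tails of Gaussian chaoses. *Annals of Probability*.
- J. Lee, J. Li, C. Musco, J. Phillips, W. M. Tai. 2019. Finding the mode of a kernel density estimate. arXiv:1912.07673.
- J. Mu, P. Viswanath. 2018. All-but-the-top: Simple and effective postprocessing for word representations. *ICLR*; arXiv:1702.01417.
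- G. Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- E. Richard, A. Montanari. 2014. A statistical model for tensor PCA. *NIPS*.
- W. Rudman, N. Gillman, T. Rayne, C. Eickhoff. 2022. IsoScore: Measuring the uniformity of embedding space utilization. *Findings of ACL*.

# Appendix

## A Proof of Theorem 2.1

By convexity, $Z\le Z_{\max}$ on the unit ball. If $|v_w|\le R$, then $n\le Z_{\max}\le ne^R$ and $\log Z$ is $R$-Lipschitz. We call a quantity *negligible* if it is $R^{-\omega(1)}$.

A *guess* is a random choice that succeeds with probability $\exp(-\tilde O(\ell))$. We use two kinds.

- We can guess $O(\ell)$ numbers of size $R^{O(1)}$ to the negligible accuracy $e^{-\log^2R}$. In particular, we can guess $\log(U/n)$.
- We can guess a good sample from an unknown law $\mu$ by sampling a known law $\nu$ with $\mathrm{KL}(\mu\|\nu)=\tilde O(\ell)$. Indeed, by data processing, $\mu(A)\ge1/2$ implies $\nu(A)\ge\frac14e^{-2\mathrm{KL}(\mu\|\nu)}$.

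Each run makes $\tilde O(1)$ guesses. It is abandoned if a step is undefined or if it exceeds its bound on rounds or dimension. The main part of the proof is the following lemma.

**Lemma A.1.** *Let $|v_w|\le R$, $0<\alpha\le1/4$, $\varrho=\sqrt{1-2\alpha}$ and $d=\tilde O(\alpha R^2)$. For either sign, one can maximize $\pm Z$ on the sphere of radius $\varrho$ to additive error $o(Z_{\max})$, with probability $1-o(1)$, in time $\mathrm{poly}(n)\exp(\tilde O(\ell))$.*

### A.1 Proof of Lemma A.1

If $d\le\ell$, search a net of mesh $R^{-2}$. Otherwise put $\lambda=\alpha^{-1}\log^2R$. For large $R$,

$$\lambda\le R^{1/2-\delta/2},\qquad \lambda d=\tilde O(R^2).$$

Let $\mathrm{OPT}=\max_{|x|=\varrho}\pm f(x)$. We analyze Algorithm 1 in six steps.

**Step 1: Gaussian probes are valid.** If $\|\Gamma\|\le4/\ell$, then

$$|m|^2+\operatorname{tr}\Gamma\le1-\alpha\ \Longrightarrow\ F(m,\Gamma)\le2,\tag{2}$$

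$$|m|^2+\operatorname{tr}\Gamma=\varrho^2\ \Longrightarrow\ |F(m,\Gamma)-\mathbb Ef(\varrho x/|x|)|\le R^{-1/5},\tag{3}$$

where $x\sim\mathcal N(m,\Gamma)$.

*Proof.* We have $f(x)\le1+e^{R(|x|^2-1)}$ everywhere. With $s=|m|^2+\operatorname{tr}\Gamma$, Gaussian integration gives

$$\log\mathbb Ee^{R|x|^2}\le\frac{Rs}{1-8R/\ell}\le Rs+\alpha R/2.$$

This proves (2). It also shows that the event $|x|^2>1-\alpha$ contributes at most $3e^{-\alpha R/2}$ to (3). On the ball $|x|^2\le1-\alpha$, the convex function $f$ is $(2/\alpha)$-Lipschitz. Since $\mathbb E\big||x|-\varrho\big|=O(\ell^{-1/2})$, the remaining contribution is $O(R^{-1/4})$. ∎

**Step 2: the invariants.** Write $\sigma=\|S\|$ and $\Psi=\max J$, and let $\Psi_0$ be the initial value of $\Psi$. We maintain two invariants: $\Psi\ge\Psi_0$, and the $\ell$-th largest eigenvalue of $S$ is at least $\sigma/2$. The second gives $a\sigma\le2/\ell$ and $\operatorname{tr}S^2\ge\ell\sigma^2/4$. Under them, the target satisfies

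$$ad=\Omega(\eta R^{-1/2}),\qquad |z|^2=O(\log R),\qquad \pm F(m,aS)\ge\mathrm{OPT}-o(1),\tag{4}$$

and $\Psi-\Psi_0=O(\eta\log R)$.

*Proof.* In the initial state, evaluate $J$ at $(1-t)x^*$, where $x^*$ attains OPT and $t=\eta R^{-1/2}$. There $a$ takes a value $a_0=\Theta(t/d)$. Both $t/\alpha$ and $a_0R^2$ are $O(\eta)$, so $\Psi_0\ge\mathrm{OPT}+\eta\log a_0-O(\eta)$. Every later target therefore satisfies

$$\big(\mathrm{OPT}\mp F(m,aS)\big)+\frac\eta2|z|^2+(\Psi-\Psi_0)\le\eta\log(a/a_0)+O(\eta).$$

The first term is at least $-R^{-1/5}$ by (3), and the other two are nonnegative. The stopping rule keeps $\operatorname{tr}S\ge R^{-4}/2$, so $a\le2R^4$. All the claims follow. ∎

**Step 3: the Frobenius bound.** Fix a state and its target. Set

$$\omega_w=U^{-1}e^{m\cdot v_w+\frac a2v_w^\top Sv_w},\qquad \lambda_w=\min\{\lambda,\ |Sv_w|^2/\operatorname{tr}S^2\}.$$

With $x=m_0+S^{1/2}y$, define

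$$h(y)=\sum_w\omega_w\exp\Big((x-m)\cdot v_w-\frac{\lambda_w}2(x^\top x-|m|^2)\Big).$$

Since $|m|^2=\varrho^2-a\operatorname{tr}S$, the function $h$ depends on the target only through the number $a$.

Call $w$ *regular* if $|Sv_w|^2\le\lambda\operatorname{tr}S^2$ and $|m^\top Sv_w|\le\sigma\lambda$. Let $h_0$ be the part of $h$ coming from regular words, and put

$$\tau=\min(ad,1),\qquad \beta^2=\frac{\tau}{\sigma\max(R^2,\lambda d)}.$$

Then the irregular words have negligible total weight $\sum\omega_w$, and

$$\sum_{k\ge0}\frac{\beta^k}{k!}\|\nabla^kh_0(z)\|_F^2=O(1).\tag{5}$$

*Proof.* Apply (2) to the probes $(m,\ aS+\alpha S^2/\operatorname{tr}S^2)$ and $(m\pm\alpha Sm/(3\sigma),\ aS)$. Markov's inequality bounds the irregular weight by $6e^{-\alpha\lambda/3}$, which is negligible.

Let $N=\beta S$, so that $\|N\|\le1/R$ and $\lambda N^2\preceq aS$. The left side of (5) equals $\mathbb E|h_0(z+\sqrt\beta\zeta)|^2$ for a standard complex Gaussian vector $\zeta$. Expand this as $\sum\omega_w\omega_{w'}K(w,w')$ over regular pairs. Write

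$$u=v_w-\lambda_wm,\qquad u'=v_{w'}-\lambda_{w'}m,\qquad M=(1-\lambda_w\lambda_{w'}N^2)^{-1}.$$

Gaussian integration in an eigenbasis of $N$ gives

$$\log K=\tfrac12\log\det M+u^\top MNu'-\tfrac{\lambda_{w'}}2u^\top MN^2u-\tfrac{\lambda_w}2u'^\top MN^2u'.$$

We have $\|M-1\|\le2/R$, $\lambda^2\le R$, and $|m^\top Nv_w|\le\lambda/R$ for regular $w$. So replacing $M,u,u'$ by $1,v_w,v_{w'}$ in the last three terms changes them by $O(1)$. Up to $O(1)$, the first term is

$$\tfrac12\lambda_w\lambda_{w'}\operatorname{tr}N^2=\tfrac12\lambda_w|Nv_{w'}|^2,$$

and it cancels the last term. Hence

$$\log K=v_w^\top Nv_{w'}-\tfrac12\lambda_{w'}v_w^\top N^2v_w+O(1).$$

Summing over $w$ gives

$$\sum_w\omega_wK(w,w')\le O(1)\cdot F\big(m+Nv_{w'},\ aS-\lambda_{w'}N^2\big).$$

The covariance on the right is positive semidefinite, and the trace removed from it is exactly $|Nv_{w'}|^2$. The probe therefore has second moment

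$$\varrho^2+2m^\top Nv_{w'}\le\varrho^2+2\lambda/R\le1-\alpha.$$

Now (2) and $\sum\omega_{w'}\le2$ prove (5). ∎

**Step 4: the linear system.** Define

$$H=\sum_w\omega_wv_wv_w^\top,\qquad \kappa=\frac{\pm\operatorname{tr}(HS)+2\eta/a}{\operatorname{tr}S},\qquad G=S^{1/2}(\kappa\mp H)S^{1/2},$$

so that $a\operatorname{tr}G=2\eta$. Let $\mathcal E=\varepsilon^2(\sigma/\tau)^{3/4}$. By guessing, we obtain a symmetric $\hat A$ and a vector $\hat b$ with

$$|\hat Az-\hat b|\le\mathcal E,\qquad \hat A=G+\eta+E+L,\qquad \|E\|_F\le\sqrt\ell\,\mathcal E,\tag{6}$$

where $L$ has trace norm at most $6\sigma\lambda R$.

*Proof.* Let $\kappa'=\kappa\mp\sum\omega_w\lambda_w$. The barrier keeps the target in the interior, so $\nabla J(m)=0$. This condition reads

$$\pm\nabla h(z)=\kappa'S^{1/2}m_0+(\kappa'S+\eta)z.\tag{7}$$

Differentiating $h$ twice gives $\kappa'S\mp\nabla^2h(z)=G+L$, where $L$ has trace norm at most $\sigma\sum\omega_w(2\lambda R+\lambda^2)\le6\sigma\lambda R$.

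Guess $a$ and $\kappa'$, which have size $R^{O(1)}$ by (4). Let $\hat h(y)=\mathbb Eh(y+i\xi)$ with $\xi\sim\mathcal N(0,1/\ell)$. This is an explicit sum of Gaussian integrals. Guess independent $y,y'\sim\mathcal N(z,1/\ell)$. Their divergence from two samples of $\mathcal N(0,1/\ell)$ is $\ell|z|^2=\tilde O(\ell)$.

The Hermite expansion of $\hat h(y)$ is the Taylor series of $h$ at $z$, with the powers of $y-z$ replaced by Hermite polynomials. Its terms are orthogonal, and the $j$-th has second moment $\|\nabla^jh(z)\|_F^2/(j!\ell^j)$. The same holds for each derivative of $\hat h$. Put

$$r=\nabla h(z)-\nabla\hat h(y)-\nabla^2\hat h(y')(z-y).$$

Orthogonality and the independence of $y,y'$ give

$$\mathbb E|r|^2+\frac1\ell\,\mathbb E\|\nabla^2\hat h(y')-\nabla^2h(z)\|_F^2\le2\ell\sum_{k\ge3}\frac{k^2\|\nabla^kh(z)\|_F^2}{k!\,\ell^k}.\tag{8}$$

We apply (8) to $h_0$. By (4), $\beta\ell\to\infty$, so (5) bounds the right side by $O(\beta^{-3}\ell^{-2})=o(\mathcal E^2)$.

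The term of any one word in $\hat h(y)$ has mean $\omega_w$. It is the exponential of a concave quadratic whose gradient at $z$ and whose Hessian have norm $O(R)$. Its first two derivatives thus have expected norm at most $\omega_wR^{O(1)}$. So the irregular words and the errors in $a,\kappa'$ contribute negligibly, whereas $\mathcal E\ge R^{-O(1)}$.

By (7) and Markov's inequality, (6) holds with probability $1-o(1)$ for

$$\hat A=\kappa'S+\eta\mp\nabla^2\hat h(y'),\qquad \hat b=\pm\big(\nabla\hat h(y)-\nabla^2\hat h(y')y\big)-\kappa'S^{1/2}m_0.\qquad∎$$

**Step 5: progress.** In Algorithm 1, call an eigenvalue of $\hat A$ large if it is at least $\varepsilon/\tau$. Then a round with correct guesses preserves the invariants and increases $\Psi$ by at least $\theta\eta/3$.

*Proof.* Solving the system on the large eigenspace has error at most $\mathcal E\tau/\varepsilon\le\varepsilon$. After guessing the other coordinates, we have $\hat z$ in the range of $P$ with $|\hat z-Pz|\le2\varepsilon$.

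Let $Q=1-P$ have rank $k$. Its range is orthogonal to the large eigenspace, so (6) gives

$$\operatorname{tr}(QG)\le k(\varepsilon/\tau-\eta)+\sqrt{k\ell}\,\mathcal E+6\sigma\lambda R.$$

Multiply by $a$. The last term becomes $o(\varepsilon)$, since $a\sigma\le2/\ell$. For the first two terms there are two cases.

- If $\tau=ad$, they total at most $ad(\varepsilon/\tau+\mathcal E)\le2\varepsilon$.
- If $\tau=1$, they total at most $a(-k\eta/2+\sqrt{k\ell}\,\mathcal E)\le a\ell\mathcal E^2/(2\eta)\le\varepsilon^4/\eta$.

In either case,

$$a\operatorname{tr}(PG)\ge2\eta-3\varepsilon.\tag{9}$$

We evaluate the new objective at the old target $m$. Let $S'$ be the new matrix, $q=\operatorname{tr}(PS)/\operatorname{tr}S$ and $\theta'=\theta/(1-\theta q)\in[\theta,2\theta]$. Then $a'=a/(1-\theta q)$ and

$$a'S'=aS+\theta'\Delta,\qquad \Delta=aS^{1/2}(q-P)S^{1/2}.$$

Here $\operatorname{tr}\Delta=0$ and $-aS\preceq\Delta\preceq aS$. The three terms of (1) change as follows.

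- *Value.* By (9), the first-order change in $\pm F$ is
$$\tfrac12\theta'a\big(\operatorname{tr}(PG)-q\operatorname{tr}G\big)\ge\theta\eta(1-q)-O(\varepsilon).$$
The remainder is at most $4\theta'^2$, by $|e^{\theta't}-1-\theta't|\le\theta'^2e^{|t|}$ and by (2) for the covariances $aS+\Delta$ and $aS-\Delta$.
- *Barrier.* It increases by at least $\theta\eta q$.
- *Penalty.* The new value of $|z|^2$ is $|Qz|^2+|Pz-\hat z|^2/(1-\theta)\le|z|^2+8\varepsilon^2$.

The total gain is at least $\theta\eta-16\theta^2-O(\varepsilon)\ge\theta\eta/3$.

Finally, let $s_\ell$ be the $\ell$-th eigenvalue of $S$. The range of $P$ contains the top $\ell$ eigenvectors, so $\|S'\|\le\max((1-\theta)\sigma,s_\ell)$. Also $S'\succeq(1-\theta)S$. This preserves the second invariant. ∎

**Step 6: the output.** By Steps 2 and 5, a correct run stops within $O(\log^3R)$ rounds. At that point $|m-m_0|=\tilde O(R^{-2})$. By (3) and (4), the output has expected value $\pm f$ at least $\mathrm{OPT}-o(1)$. It never exceeds OPT, so it is within $o(1)$ of OPT with probability $1-o(1)$. Repeating $\exp(\tilde O(\ell))$ times proves the lemma. ∎

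### A.2 Proof of Theorem 2.1

**Step 1: bounding the norms.** The case $d=1$ is trivial. Let $R_0=\max|v_w|$ and $s=\frac12n^{-1/(d-1)}$. A spherical cap of chordal radius $s$ has measure at most $s^{d-1}$, by monotonicity of surface area for convex bodies. So some unit vector is at distance at least $s$ from every word direction. Hence $I\le n\exp(-R_0s^2/2)$.

If $R_0\ge16n^{2/(d-1)}\log n$, then $I\le1/n$ and we output $0$. Otherwise, if $d\le1+\log n$, we search a net of mesh $1/((1+R_0)\log n)$, which has $(\log n)^{O(\log n)}$ points. In the remaining case we may take $R=120\log n$. It now suffices to find $Z_{\min}$ and $Z_{\max}$ to within $o(Z_{\max})$.

**Step 2: the minimum.** Extend a point $x$ of the unit ball to the sphere by adding a uniformly random orthogonal vector of the required length. Averaging gives

$$Z_{\min}\le Z(x)\exp\frac{(1-|x|^2)R^2}{2(d-1)}.\tag{10}$$

If $d\ge R^2/\eta$, it therefore suffices to minimize the convex function $\log Z$ over the ball. Otherwise let $\alpha=\eta^2d/R^2\le\eta$. Convexity gives $Z(\varrho c)\le Z(c)+2\alpha n$ for unit $c$. Together with (10), this shows that $\min_{|x|=\varrho}Z=Z_{\min}\pm o(Z_{\max})$, and Lemma A.1 applies.

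**Step 3: a steep maximum.** Let $p_x(w)=e^{x\cdot v_w}/Z(x)$. At a maximizer $c^*$ we have $\mathbb E_{p_{c^*}}v=\kappa^*c^*$ with $0\le\kappa^*\le R$. We run the procedures of both this step and the next, and keep the best point of the unit ball. For unit $c$,

$$\mathrm{KL}(p_{c^*}\|p_c)+\log\frac{Z_{\max}}{Z(c)}=\frac{\kappa^*}2|c-c^*|^2,\tag{11}$$

and both terms on the left are nonnegative.

Suppose $\kappa^*\ge\sqrt R$. Let $c_k$ be the direction of the sum of $k$ independent samples from $p_{c^*}$. The right side of (11) at $c_k$ has mean at most $2R^2/(\kappa^*k)$. So $c_k$ is nearly optimal for $k=\lceil R^2\rceil$, with probability $1-o(1)$.

To guess these samples, draw sample $k+1$ from $p_{c_k}$, with $c_0$ arbitrary. By the chain rule and (11), the divergence is at most $2R+\sum_k2R^2/(\kappa^*k)=\tilde O(R^{3/2})$.

**Step 4: a shallow maximum.** Suppose $\kappa^*<\sqrt R$. Let $m$ maximize $\log Z(x)+\eta\log(1-|x|^2)$. Define

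$$2\alpha=1-|m|^2,\qquad \kappa=\eta/\alpha,\qquad \lambda=\alpha^{-1}\log^2R.$$

Stationarity gives $\mathbb E_{p_m}v=\kappa m$. Comparison with $(1-\eta R^{-1/2})c^*$, using convexity of $\log Z$, gives $Z(m)=(1-o(1))Z_{\max}$ and $\lambda=\tilde O(\sqrt R)$. If $\alpha>1/5$, then $Z(m)\le ne^\kappa$ and the origin is nearly optimal. So assume $\alpha\le1/5$.

We find a subspace $W$ of dimension $O(R^2/\kappa)=\tilde O(\alpha R^2)$ at distance $o(\kappa^{-1/2})$ from $m$. This is enough, because convexity gives

$$\log Z(x)\ge\log Z(m)-\tfrac\kappa2|x-m|^2\qquad\text{whenever }|x|=|m|.$$

We can then guess $\alpha$ and apply Lemma A.1 to the words projected onto $W$.

Guess $\kappa$, $\log(Z(m)/n)$ and independent $y,y'\sim\mathcal N(m,1/\ell)$. For $h=Z/Z(m)$, the estimator of Section A.1 is

$$\hat h(y)=Z(m)^{-1}\sum_we^{y\cdot v_w-|v_w|^2/(2\ell)}.$$

With $\hat H=\nabla^2\hat h(y')$ and $r$ defined as before at the point $m$, we have

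$$(\kappa-\hat H)m=\nabla\hat h(y)-\hat Hy+r.$$

The matrix $\hat H$ is positive semidefinite, and its expected trace is at most $R^2$. With probability at least $0.9$, it has at most $20R^2/\kappa$ eigenvalues above $\kappa/2$. On the orthogonal complement of their eigenvectors, the equation determines $m$ to within $2|r|/\kappa$. Let $W$ be spanned by those eigenvectors and this solution. It remains to bound $r$.

**Step 5: $|r|^2=o(\kappa)$ with probability $1-o(1)$.** For $v\sim p_m$, write $v=t\,m/|m|+u$ with $u\perp m$. Since $|m|+\alpha\le1$, we have $\mathbb Ee^{\pm\alpha t}\le2$. The words with $|t|>\lambda$ thus have negligible mass. Each word contributes at most $p_m(w)R^{O(1)}$ to $\mathbb E|r|$, in any dimension. We may therefore replace $v$ by $0$ when $|t|>\lambda$, keeping the probabilities unchanged.

The bound $Z\le2Z(m)$ on the unit ball now gives

$$\mathbb Ee^{x\cdot u}\le3\quad(|x|^2\le2\alpha),\qquad \mathbb Ee^{x\cdot u}\le3e^\lambda\quad(|x|\le1).\tag{12}$$

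Let primes denote independent copies. The first bound gives the moment estimates $\|x\cdot u\|_k=O(k\sqrt\lambda|x|)$ and $\|u\cdot u'\|_k=O(k\sqrt\lambda R)$. Also $|tt'|\le\lambda^2\le\sqrt\lambda R$. Hence

$$\|\nabla^kh(m)\|_F^2=\mathbb E(v\cdot v')^k\le k!\,(C\sqrt\lambda R)^k.$$

The terms $k\ge4$ of (8) therefore sum to $O(\lambda^2R^4/\ell^3)=o(\kappa)$.

The term $k=3$ needs a sharper bound. With $T=\mathbb Eu^{\otimes3}$, expanding the cube gives $\mathbb E(v\cdot v')^3\le\|T\|_F^2+O(\lambda^3R^2)$. We use the theorem of Latała (2006). For a symmetric 3-tensor $T$, independent standard Gaussian vectors $g_j$, and $q\ge2$, it states that

$$\|T(g_1,g_2,g_3)\|_q\le C\Big(\sqrt q\,\|T\|_F+q\sup_{|x|=1}\|T(x,\cdot,\cdot)\|_F+q^{3/2}\|T\|_{\rm inj}\Big),$$

where $\|T\|_{\rm inj}$ is the maximum of $T$ over three unit vectors. In our case $\|T\|_{\rm inj}=O(\lambda^{3/2})$, and for unit $x$,

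$$\|T(x,\cdot,\cdot)\|_F^2=\mathbb E(x\cdot u)(x\cdot u')(u\cdot u')^2=O(\lambda^2R^2).$$

Let $Y_j=g_j+u/\sqrt{3R}$. The density of $(Y_1,Y_2,Y_3)$ relative to the standard Gaussian law has second moment $\mathbb Ee^{u\cdot u'/R}\le3e^\lambda$, by (12). Jensen's inequality and Cauchy–Schwarz give

$$\frac{\|T\|_F^2}{(3R)^{3/2}}=\mathbb ET(Y_1,Y_2,Y_3)\le(3e^\lambda)^{\frac1{2\lambda}}\|T(g_1,g_2,g_3)\|_{2\lambda}=O\big(\sqrt\lambda\|T\|_F+\lambda^2R+\lambda^3\big).$$

Since $\lambda=\tilde O(\sqrt R)$, it follows that $\mathbb E(v\cdot v')^3=\tilde O(\lambda R^3)$. The term $k=3$ of (8) is thus $\tilde O(\lambda R^{-2\delta})=o(\kappa)$, and Markov's inequality finishes the step.

The total time is $\mathrm{poly}(n,d)\exp(\tilde O(\ell))$. Starting with $\delta/2$ in place of $\delta$ proves the theorem. ∎

## B Proof of Theorem 3.1

Both reductions first construct a distribution. The following lemma turns it into a vocabulary.

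**Lemma B.1.** *Consider a sequence of centered random vectors $v$ with covariances $\Sigma$, and radii $R\to\infty$, such that*

$$\Pr(|v|>R)\Big(\mathbb E|v|^4+\sup_{|c|=1}\mathbb Ee^{2c\cdot v}\Big)\to0.$$

*Draw $n=\lceil e^{3R}\rceil$ copies, replace those longer than $R$ by zero, and subtract the empirical mean. With probability $1-o(1)$, the result has covariance $\Sigma+o(1)$, and $Z(c)=(1+o(1))\,n\,\mathbb Ee^{c\cdot v}$ uniformly on the unit sphere.*

### B.1 Proof of Lemma B.1

By Cauchy–Schwarz, truncation changes the mean, the covariance and $\mathbb Ee^{c\cdot v}$ by $o(1)$. Sampling changes the first two by $O(R^2/\sqrt n)$ in expectation.

For the third, let $\Phi(x)=(x^{\otimes j}/\sqrt{j!})_{j\ge0}$. Then $e^{c\cdot v}=\langle\Phi(\sqrt Rc),\Phi(v/\sqrt R)\rangle$, and both factors have norm at most $e^{R/2}$. The variance bound for a sample mean in Hilbert space makes the expected uniform error at most $e^R/\sqrt n=o(1)$. This is also a relative error, because $\mathbb Ee^{c\cdot v}\ge1$. Subtracting a mean of norm $o(1)$ multiplies $Z$ by $1+o(1)$. ∎

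Rounding the coordinates to $O(\log n)$ bits before centering does not affect the applications below.

### B.2 Proof of Theorem 3.1

We may assume $\delta<1/4$. By repetition, we may also assume that the supposed algorithm errs with probability $o(1)$.

**Part (a).** Let $T$ be the observed tensor. By standard net bounds, with probability $1-o(1)$ we have $\|\Xi\|_{\rm inj}=O(\sqrt k)$, and the $k^2\times k$ flattening of $\Xi$ has singular values $k\pm O(\sqrt k)$. Condition on such a $T$. With $\lambda=(k/\log k)^{1/3}$ and independent standard Gaussian vectors $g,g'$, set

$$v=\sqrt\lambda\,\big(g,\ g',\ T(g,g',\cdot)/k\big)\in\mathbb R^{3k}.$$

This vector is centered and has covariance $\lambda(1+o(1))$.

For $|c|\le2$, write $\sqrt\lambda c=(x_1,x_2,x_3)$ and $\bar x=(x_1,x_2)$. Let $A=T(\cdot,\cdot,x_3)/k$ and $B=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Then $\lambda\|A\|^2=o(1)$ and $\|A\|_F^2=|x_3|^2+o(1)$. Gaussian integration gives, uniformly in $c$,

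$$\begin{aligned}\log\mathbb Ee^{c\cdot v}&=-\tfrac12\log\det(1-A^\top A)+\tfrac12\bar x^\top(1-B)^{-1}\bar x\\&=\frac{\lambda|c|^2}2+\frac{T(x_1,x_2,x_3)}k+o(1).\end{aligned}$$

Without the spike, the cubic term is $O(1/\sqrt{\log k})$ everywhere. With the spike, it equals $\pm3^{-3/2}\sqrt{\log k}+o(1)$ at $c=\pm(x,x,x)/\sqrt3$.

Take $R=9\sqrt{\lambda k}\log k$. Then $|v|\le R$ whenever $|g|,|g'|\le2\sqrt k$, so $\Pr(|v|>R)\le e^{-\Omega(k)}$. Also $\mathbb Ee^{2c\cdot v}=e^{O(\lambda)}$ for unit $c$. Lemma B.1 yields a vocabulary with $\log n=k^{2/3+o(1)}$. It has $I=1-o(1)$ without the spike and $I=o(1)$ with it. The supposed algorithm would detect the spike in time $\exp(k^{1-2\delta/3+o(1)})$. ∎

**Part (b).** Dinur (2007) maps a 3SAT formula with $N$ clauses, in polynomial time, to one with $M=N\,\mathrm{polylog}\,N$ clauses. Satisfiable formulas stay satisfiable. For the others, every assignment violates a fixed positive fraction of the new clauses.

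**Step 1: a subspace.** We use the standard encoding of assignments as flat vectors. Let $k=6M+1$. Give each clause six coordinates $x_1,x_2,x_3,p,q,t$, and leave one extra coordinate free. Define $W\subset\mathbb R^k$ by three conditions:

- the coordinates $x_i$ are equal for equal literals and opposite for opposite literals;
- all coordinates $t$ are equal;
- $x_1+x_2+x_3+p+q=t$ in every clause.

A satisfying assignment gives a $\pm1$ vector in $W$ with $t=1$. Conversely, take any vector in $W$, negated if necessary so that $t\ge0$, and assign the variables by sign. A violated clause has $x_1,x_2,x_3\le0$. If all six of its coordinates had absolute value in $(2/3,4/3)$, then $x_1+x_2+x_3+p+q<2/3<t$, which is impossible. So in the unsatisfiable case, every unit $c\in W$ has $\Omega(k)$ coordinates with $|kc_j^2-1|\ge1/3$.

**Step 2: a distribution.** Let $\lambda=\sqrt k\log k$. Let $v_1$ be $\sqrt\lambda$ times the projection onto $W$ of a uniform sign vector. For unit $c\in W$,

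$$\mathbb Ee^{c\cdot v_1}=\exp\sum_j\psi(\lambda c_j^2),\qquad \psi(s)=\log\cosh\sqrt s.$$

The product formula for $\cosh$ gives $\psi''(s)=-\sum_{i\ge1}\big(s+\pi^2(i-\tfrac12)^2\big)^{-2}$. So $\psi$ is concave, and strongly concave on $[0,1]$. Put $b=e^{k\psi(\lambda/k)}/k$, for which $2\log b\sim\lambda$.

- In the satisfiable case, $\mathbb Ee^{c\cdot v_1}$ equals $kb$ at a flat vector. It equals $\cosh\sqrt\lambda\le b$ along the free coordinate.
- In the unsatisfiable case, compare $\psi$ with its tangent at $\lambda/k$. Step 1 gives a total deficit $\Omega(\lambda^2/k)=\Omega(\log^2k)$. So $\mathbb Ee^{c\cdot v_1}=o(b)$ on the whole sphere.

Let $v$ be an equal mixture of $v_1$ and $\mathcal N(0,2\log b)$ on $W$. It is centered, its covariance is scalar, and $\mathbb Ee^{c\cdot v}=\frac12(\mathbb Ee^{c\cdot v_1}+b)$ for unit $c$.

**Step 3: a vocabulary.** Take $R=2\sqrt{\lambda k}$. Then $\Pr(|v|>R)\le e^{-\Omega(k)}$ and $\mathbb Ee^{2c\cdot v}\le e^{2\lambda}$. Lemma B.1 yields a vocabulary with $\log n=k^{3/4+o(1)}$. It has $I=O(1/k)$ in the satisfiable case and $I=1-o(1)$ otherwise. The supposed algorithm would decide 3SAT in time $\exp(N^{1-3\delta/4+o(1)})$, contradicting ETH. ∎
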